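# Nearly Optimal Decomposition of Nonconvex Separable Problems with a Single Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study problems formed by $N$ compact blocks with lower semicontinuous data, linked by a single inequality constraint. If the objective of each block varies by at most $\Delta$, classical Lagrangian decomposition guarantees an error of about $\Delta$. We show that a feasible point with error at most $\varepsilon\Delta$ can be found by solving $O(\varepsilon^{-1}\log^2(N/\varepsilon))$ subproblems per block. Each subproblem is the exact minimization of a convex convolution of the objective and the constraint of one block. No convexity of the data, constraint qualification or exact penalty parameter is needed. The bound is optimal, up to the logarithmic factor, among methods based on quasiconvex convolutions. A randomized version coordinates the blocks in time nearly linear in $N$. Deterministic methods based on continuous augmented Lagrangians of the blocks admit no bound in terms of $N$ and $\varepsilon$ alone.

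**Key words:** Augmented Lagrangians, Decomposition, Duality gap, Lagrange-type functions, Sums of sets

## 1. Introduction

If the objective and the constraint of a problem are sums over $N$ blocks, the classical Lagrangian can be minimized block by block [9]. Without convexity this leaves a duality gap, which can be as large as the contribution of one block [2]. Accuracy of this order can be attained algorithmically (see [8] and references therein). Smaller gaps are known under additional assumptions such as smoothness [7].

The gap can be removed either by augmented Lagrangians [18] or by nonlinear convolution of the objective and the constraint [19]. Gasimov and Rubinov [11] compared these constructions for a single constraint. They also gave a supergradient algorithm whose main step is a global minimization over the whole space. Both constructions couple the blocks, and so lose the main practical advantage of the classical Lagrangian. We ask what it costs to go below the duality gap when the blocks can only be treated one at a time.

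Suppose that the objective of each block varies by at most $\Delta$ and that an error $\varepsilon\Delta$ is allowed. The standard method tabulates each block with mesh $\varepsilon\Delta/N$ and applies dynamic programming. It solves about $N/\varepsilon$ subproblems for each block. Schemes with a relative error guarantee [6, 12, 15] must in general be run with relative error $\varepsilon/N$. Nonconvex cuts [1, 21] decompose the sharp augmented Lagrangian, but the iteration bound in [21] is exponential in the number of coupling variables and allows the constraints to be violated. The additive schemes of [5] for explicitly given integer blocks also violate the constraints, and their running time bounds are exponential in $1/\varepsilon$.

We determine the number of subproblems, up to a logarithmic factor, for compact blocks with lower semicontinuous data and one inequality constraint. A *feasible* point with error $\varepsilon\Delta$ is obtained from $O(\varepsilon^{-1}\log^2(N/\varepsilon))$ exactly solved subproblems per block (Theorem 5.1). Once the classical multiplier has been found, each block works alone with that multiplier and reports a short list. With probability at least $3/4$, the lists can be combined in $N\varepsilon^{-2}\log^{O(1)}(N/\varepsilon)$ operations on real numbers (Theorem 5.2). We deduce a decomposed approximate minimization of the sharp Lagrangian, which is the main step of the algorithm in [11] for the sharp augmenting function.

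We then prove lower bounds for methods that see the blocks only through subproblems. With quasiconvex convolutions, order $1/\varepsilon$ subproblems per block are necessary, even with randomization. For deterministic methods, both ingredients of our subproblems are needed. Without the multiplier the cost is of order at least $N/\varepsilon$ per block. With continuous Lagrangians that are additive in the objective, as augmented Lagrangians are, the cost is unbounded.

The proof rests on a dichotomy. Either the short lists describe the blocks so well that the rounding errors have a small sum, or they contain so many good points that their sums come close to the required value. Ranking points by reduced cost goes back to the core concept of [3], and additive combinatorics was used for knapsack problems in [6, 10]. Our tool is Raikov's inequality [17], combined with a reduction modulo a length as in [20]. Random splitting with windows of square-root size appears in [4, 13].

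## 2. Preliminaries

### 2.1. THE SEPARABLE PROBLEM AND ITS REFORMULATION

Let $X_1,\dots,X_N$, $N\geqslant2$, be nonempty compact metric spaces, and let $f_i,g_i:X_i\to\mathbb R$ be lower semicontinuous. We consider the problem $P$:

$$\text{minimize } f(x)=\sum_i f_i(x_i)\quad\text{subject to}\quad x_i\in X_i,\quad \sum_i g_i(x_i)\leqslant b. \tag{2.1}$$

We assume that $P$ is feasible and denote its optimal value by $M$. We also assume that a number $\Delta>0$ is known such that

$$\min\{f_i(x):x\in\operatorname{argmin}g_i\}\leqslant\min f_i+\Delta,\qquad i=1,\dots,N. \tag{2.2}$$

This holds whenever $\sup f_i-\inf f_i\leqslant\Delta$. Throughout, $0<\varepsilon\leqslant1/10$. An *$\varepsilon$-solution* is a feasible point $x$ with $f(x)\leqslant M+\varepsilon\Delta$.

In Sections 2–5 we translate and scale the data so that $\min f_i=\min g_i=0$ and $\Delta=1$. Then $b\geqslant0$. Put

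$$G_i(t)=\min\{g_i(x):f_i(x)\leqslant t\},\qquad 0\leqslant t\leqslant1.$$

This function is nonincreasing and lower semicontinuous, and $G_i(1)=0$ by (2.2). We call $t\in[0,1]^N$ feasible if $\sum_iG_i(t_i)\leqslant b$. A feasible $t$ gives a feasible $x$ with $f(x)\leqslant\sum_it_i$. Conversely, a feasible $x$ gives the feasible vector $t_i=\min(f_i(x_i),1)$. Hence $M$ is the least value of $\sum_it_i$ over feasible $t$.

### 2.2. SUBPROBLEMS BASED ON A CONVOLUTION FUNCTION

For $\omega=(w,y,a,a')$ with $w,y\geqslant0$ and $a\leqslant a'$, define

$$h(u,v,\omega)=\begin{cases}w\max(u,a)+yv&\text{if }u\leqslant a',\\+\infty&\text{otherwise.}\end{cases} \tag{2.3}$$

The values $a=-\infty$ and $a'=+\infty$ are allowed. The function $h$ is convex and nondecreasing in $(u,v)$. To *solve a subproblem* for block $i$ means to find a minimizer $x$ of $h(f_i(x),g_i(x),\omega)$ over $X_i$, together with $f_i(x)$ and $g_i(x)$. For a mixed-integer linear block this is a mixed-integer linear program of essentially the same size.

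Two subproblems give $\min f_i$ and $\min g_i$, as needed for the normalization. Now let $w=1$, $y>0$ and $[a,a']\subset[0,1]$. If $x$ solves the subproblem and $t=\max(f_i(x),a)$, then $G_i(t)=g_i(x)$ and $t$ minimizes $t+yG_i(t)$ over $[a,a']$. Taking $a=a'$ evaluates $G_i$ at a given point.

### 2.3. THE CLASSICAL MULTIPLIER

Put $\mu_i(y)=\min_{0\leqslant t\leqslant1}(t+yG_i(t))$. Clearly

$$0\leqslant\mu_i(y)\leqslant1,\qquad\sum_i\mu_i(y)\leqslant M+yb\qquad(y\geqslant0). \tag{2.4}$$

The next assertion is a version of classical Lagrangian decomposition whose cost does not depend on the scale of the constraint.

PROPOSITION 2.1. *Let $0<\delta\leqslant1$. By solving $O(\log(N/\delta))$ subproblems per block, one can find either a feasible $t$ with $\sum_it_i\leqslant M+\delta$, or a number $y>0$ and a feasible $\bar t$ such that*

$$\sum_i\bar t_i\leqslant M+2,\qquad\sum_i\big(\bar t_i+yG_i(\bar t_i)-\mu_i(y)\big)\leqslant\delta. \tag{2.5}$$

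*Proof.* If $b=0$, find the least zero of each $G_i$ from above, to within $\delta/N$, by bisection. This gives the first alternative.

Otherwise scale the constraint so that $b=1$. Let $t_i(y)$ be the computed minimizer in the definition of $\mu_i(y)$. By (2.4), $G_i(t_i(N))\leqslant1/N$, so $t(N)$ is feasible. If $t(\delta)$ is feasible, (2.4) gives the first alternative.

In the remaining case, bisection of $[\delta,N]$ gives $y'<y\leqslant y'+\delta^2/N$ such that $t(y')$ is infeasible and $t(y)$ is feasible. Since $y/y'\leqslant1+\delta/N$,

$$t_i(y')+yG_i(t_i(y'))\leqslant (y/y')\,\mu_i(y')\leqslant\mu_i(y)+\delta/N.$$

Pass from $t(y')$ to $t(y)$ by changing one coordinate at a time. Every intermediate vector satisfies the second inequality in (2.5). Let $\bar t$ be the first feasible vector and let $\tilde t$ be its predecessor. Since $\sum_iG_i(\tilde t_i)>1$,

$$\sum_i\tilde t_i\leqslant\sum_i\mu_i(y)+\delta-y\leqslant M+\delta.$$

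The vectors $\tilde t$ and $\bar t$ differ in one coordinate, so $\sum_i\bar t_i\leqslant M+\delta+1$. □

A better point cannot always be obtained by changing a few blocks or by using a coarse grid.

EXAMPLE 2.1. Let $N=2n$ with $n$ even. Suppose that $f_i$ takes the values $0$ and $1/2$ in the first $n$ blocks, and the values $0$ and $1/2+1/(4n)$ in the others. Let $g_i=-f_i$ and $b=-n/2-1/8$. Then $M=n/2+1/8$, and every point minimizes the classical Lagrangian with $y=1$. Choosing the positive value in the first $n+1$ blocks gives a feasible point with error above $3/8$. A feasible point with error below $3/8$ must use the positive value in at least $n/2$ blocks of the second kind.

## 3. A Covering Property of Sums of Sets

We write $|A|$ for the Lebesgue measure of $A\subset\mathbb R$. We need Raikov's inequality [17] (see also [14]): *if $A$ and $B$ are nonempty compact subsets of a circle $\mathbb R/c\mathbb Z$ with normalized measure $m$, then $m(A+B)\geqslant\min(1,m(A)+m(B))$.*

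LEMMA 3.1. *Let $\ell>0$. For $k=1,2$, let $S_k\subset[-L_k,L_k]$ be a sum of finitely many nonempty compact sets of diameter at most $\ell$ whose measures add up to at least $2\ell$. Let $c_1,\dots,c_p\in[-\ell,\ell]$, and let $V_+$ and $V_-$ be the sums of their positive and negative parts. If*

$$\min(V_+,V_-)>2L_1+2L_2+|\tau|, \tag{3.1}$$

*then $\tau\in S_1+S_2+\{0,c_1\}+\dots+\{0,c_p\}$.*

*Proof.* Let $0<c\leqslant\ell$. A set $A$ of diameter at most $\ell$ is covered by at most $2\ell/c$ intervals of length $c$. Its image in $\mathbb R/c\mathbb Z$ therefore has normalized measure at least $|A|/(2\ell)$. By Raikov's inequality the image of $S_k$ has full measure. It is compact, so $S_k+c\mathbb Z=\mathbb R$.

Let $E\supset S_k$ be compact. Every coset of $c\mathbb Z$ meets $E$ in a finite nonempty set, and so it meets $E\cup(E+c)$ in at least one more point. Integration over the cosets gives

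$$|E+\{0,c\}|\geqslant|E|+c.$$

The same inequality holds with $\{0,-c\}$ in place of $\{0,c\}$. Consequently the sets

$$E_1=S_1+\sum_{c_j>0}\{0,c_j\},\qquad E_2=S_2+\sum_{c_j<0}\{0,c_j\}$$

satisfy $|E_1|\geqslant V_+$ and $|E_2|\geqslant V_-$.

The set $E_1$ lies in $[-L_1,V_++L_1]$ and misses measure at most $2L_1$ of this interval. The set $\tau-E_2$ lies in $[\tau-L_2,\tau+V_-+L_2]$ and misses measure at most $2L_2$ of it. The two intervals overlap in a length of at least $\min(V_+,V_-)-|\tau|$. By (3.1), $E_1$ meets $\tau-E_2$. □

## 4. Reduction of Blocks by Means of a Single Multiplier

Fix $y>0$. A *profile* is a nonincreasing lower semicontinuous function $H:I\to\mathbb R$ on a compact interval $I\ni0$, with $H(0)\leqslant0$. Its *reduced cost* is $e(d)=d+yH(d)$, and its *defect* is $\kappa=-\min e\geqslant0$. Note that

$$e(0)\leqslant e(d)+\kappa,\qquad d\in I. \tag{4.1}$$

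The main examples are

$$H_i(d)=G_i(\bar t_i+d)-G_i(\bar t_i),\qquad -\bar t_i\leqslant d\leqslant1-\bar t_i. \tag{4.2}$$

By (2.5), their defects add up to at most $\delta$.

The following procedure has parameters $D\geqslant1$ and $\delta,\eta,\theta\in(0,1]$. It applies to a profile with $I\subset[-D,D]$.

ALGORITHM 4.1. Initialization Step. *Put $K=\lceil400D/\delta\rceil$ and record the point $0$. Take the radii $s=\eta(1+\theta)^k$, $k=0,1,\dots$, up to the first one that is at least $D$. For each radius, perform the main step, starting with $I\cap[-s,s]$ as the only current interval.*

Main Step

(1) *For every current interval, record its right endpoint and a minimizer of $e$ over it.*

(2) *If the common length of the current intervals is at most $\eta$, finish with this radius. Otherwise keep the $K$ intervals with the smallest minima of $e$ (all of them, if there are fewer) and discard the rest. Make the closed halves of the kept intervals current, and return to* (1).

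The output is the set $T$ of recorded points, together with the values of $H$ at them. At most $2K$ intervals are current at any time. The number of intervals examined is therefore

$$O\big(D\delta^{-1}\theta^{-1}\log^2(2D/\eta)\big). \tag{4.3}$$

For a profile of the form (4.2), each interval costs two subproblems.

The next theorem shows that the errors of this reduction do not accumulate.

THEOREM 4.1. *Let $H_1,\dots,H_n$ be profiles on intervals $I_\nu\subset[-D,D]$ whose defects add up to at most $\delta$. Let $T_1,\dots,T_n$ be produced by Algorithm 4.1 with $\eta\leqslant\delta/n$. Then for any $d_\nu\in I_\nu$ with $|\sum_\nu d_\nu|\leqslant4$ there exist $d'_\nu\in T_\nu$ such that*

$$\sum_\nu H_\nu(d'_\nu)\leqslant\sum_\nu H_\nu(d_\nu),\qquad0\leqslant\sum_\nu(d'_\nu-d_\nu)\leqslant3\delta, \tag{4.4}$$

$$|d'_\nu|\leqslant\max\big(\eta,(1+\theta)|d_\nu|\big),\qquad\nu=1,\dots,n. \tag{4.5}$$

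*Proof.* For each $\nu$, consider the run with the least radius $s_\nu\geqslant|d_\nu|$. Then $s_\nu\leqslant\max(\eta,(1+\theta)|d_\nu|)$. We shall take for $d'_\nu$ either $0$ or a point recorded in this run, so (4.5) will hold.

Follow a nested chain of current intervals containing $d_\nu$, and let $B_\nu$ be its last member. Let $c_\nu$ be the recorded minimizer over $B_\nu$. Then $e_\nu(c_\nu)\leqslant e_\nu(d_\nu)$.

If $|B_\nu|\leqslant\eta$, put $\beta_\nu=0$. Otherwise $B_\nu$ was discarded. In that case put $\beta_\nu=|B_\nu|$, and let $A_\nu$ be the union of the $K$ intervals kept at the same step. Each of them has length $\beta_\nu$ and contains a recorded point whose reduced cost is at most $e_\nu(d_\nu)$. Since $2s_\nu\geqslant K\beta_\nu>2\eta$, we have $s_\nu\leqslant2|d_\nu|$. With $\ell=2D$ this gives

$$A_\nu\subset[-2|d_\nu|,2|d_\nu|],\qquad\operatorname{diam}A_\nu\leqslant\ell,\qquad|A_\nu|=K\beta_\nu\leqslant\min(\ell,4|d_\nu|). \tag{4.6}$$

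We distinguish two cases.

(1) $K\sum_\nu\beta_\nu\leqslant200\ell$. Then $\sum_\nu|B_\nu|\leqslant\sum_\nu\beta_\nu+n\eta\leqslant2\delta$. Let $d'_\nu$ be the right endpoint of $B_\nu$. The profiles are nonincreasing, so (4.4) holds.

(2) $K\sum_\nu\beta_\nu>200\ell$. Put $V=\sum_\nu|d_\nu|$. By (4.6), $V>50\ell\geqslant100$.

Collect the indices with $\beta_\nu>0$ greedily into disjoint groups, each having $\sum|A_\nu|\in[2\ell,3\ell]$. The remaining indices have total measure less than $2\ell$, so there are at least $66$ groups. Call $\sum|d_\nu|$, taken over a group, its weight. Let $\Gamma_1,\Gamma_2$ be the two lightest groups, with weights $\gamma_1,\gamma_2$. Then $\gamma_1+\gamma_2\leqslant V/33$.

We apply Lemma 3.1 to the sets $S_k=\sum_{\nu\in\Gamma_k}A_\nu$, with $L_k=2\gamma_k$, to the numbers $c_\nu$ with $\nu\notin\Gamma_1\cup\Gamma_2$, and to

$$\tau=\sum_\nu d_\nu+2\delta.$$

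The positive parts of the $d_\nu$ add up to at least $V/2-2$, and so do the negative parts. Moreover, by (4.6),

$$\sum_\nu|c_\nu-d_\nu|\leqslant4V/K+n\eta\leqslant V/100+1.$$

Since $V>100$, it follows that

$$\min(V_+,V_-)\geqslant\frac V2-\frac V{33}-\frac V{100}-3>\frac{4V}{33}+6\geqslant2L_1+2L_2+|\tau|.$$

Thus $\tau=\sum_\nu\alpha_\nu$, where $\alpha_\nu\in A_\nu$ for $\nu\in\Gamma_1\cup\Gamma_2$ and $\alpha_\nu\in\{0,c_\nu\}$ for the other indices.

For $\nu\in\Gamma_1\cup\Gamma_2$, let $d'_\nu$ be the recorded minimizer in a kept interval containing $\alpha_\nu$. For the other indices put $d'_\nu=\alpha_\nu$. Then

$$\Big|\sum_\nu d'_\nu-\tau\Big|\leqslant\sum_{\nu\in\Gamma_1\cup\Gamma_2}\beta_\nu\leqslant6\ell/K\leqslant\delta,$$

so $\delta\leqslant\sum_\nu(d'_\nu-d_\nu)\leqslant3\delta$. The reduced cost can increase only at the indices where $0$ was chosen. By (4.1), the total increase is at most $\delta$. Hence

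$$y\sum_\nu\big(H_\nu(d'_\nu)-H_\nu(d_\nu)\big)=\sum_\nu\big(e_\nu(d'_\nu)-e_\nu(d_\nu)\big)-\sum_\nu(d'_\nu-d_\nu)\leqslant0.$$

This proves (4.4). □

## 5. The Decomposition Method

Put $J=\lceil\log_2N\rceil$, $\delta_0=\varepsilon/10$ and $\delta_1=\varepsilon/(10J)$.

THEOREM 5.1. *Under the assumptions of Section 2.1, a deterministic method finds an $\varepsilon$-solution of $P$ by solving $O(\varepsilon^{-1}\log^2(N/\varepsilon))$ subproblems of the form* (2.3) *for each block. The implied constant is absolute. The number of other operations on real numbers is polynomial in $N/\varepsilon$.*

*Proof.* Apply Proposition 2.1 with $\delta=\delta_1$. Its first alternative gives an $\varepsilon$-solution. In the second alternative, apply Algorithm 4.1 to each profile (4.2) with $D=\theta=1$, $\delta=\delta_0$ and $\eta=\delta_0/N$. The bound on the number of subproblems follows from (4.3).

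Let $t^*$ be optimal and put $d=t^*-\bar t$. By (2.5), $-2\leqslant\sum_id_i\leqslant0$. Theorem 4.1 gives $d_i^0\in T_i$ such that

$$\bar t+d^0\text{ is feasible},\qquad M\leqslant\sum_i(\bar t_i+d_i^0)\leqslant M+3\delta_0. \tag{5.1}$$

Round the points of each $T_i$ upwards to multiples of $\varepsilon/(2N)$, keeping the attached values of $H_i$. For each of the $O(N^2/\varepsilon)$ possible rounded totals, dynamic programming finds a selection with the least consumption $\sum_iH_i$. Choose the least total whose selection is feasible. By (5.1), the corresponding point $x$ satisfies $f(x)\leqslant M+3\delta_0+\varepsilon/2<M+\varepsilon$. □

Theorem 4.1 applies to sums of blocks as well as to single blocks. We use this to replace dynamic programming by a faster procedure.

THEOREM 5.2. *Under the same assumptions, there is a randomized method that solves the same subproblems and performs $N\varepsilon^{-2}\log^{O(1)}(N/\varepsilon)$ other operations on real numbers. Its output is always feasible, and it is an $\varepsilon$-solution with probability at least $3/4$.*

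*Proof.* (1) *The method.* Proceed as before up to the sets $T_i$, and form the lists $\{(d,H_i(d)):d\in T_i\}$. Add trivial lists $\{(0,0)\}$ until there are $2^J$ lists. For $j=1,\dots,J$, put

$$D_j=200J^32^{j/2}$$

and pair the present lists by a new uniformly random perfect matching.

For each pair of lists, form all sums $(d,v)$ of an entry of one and an entry of the other. Retain the sums with $|d|\leqslant D_j$. On the interval from the least retained $d$ to $D_j$, define the profile

$$H(z)=\min\{v:(d,v)\text{ is retained},\ d\leqslant z\}.$$

Apply Algorithm 4.1 to it with $D=D_j$, $\delta=\delta_1$, $\eta=\delta_12^{-J}$ and $\theta=1/J$. The resulting list replaces the pair.

The defect of the new profile is at most the sum of the two previous defects. So at every level the defects add up to at most $\delta_1$.

Each new entry keeps a reference to two entries that produce its value of $H$. Thus every entry $(d,v)$ is backed by points $x_i$ of its blocks with

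$$\sum_i(f_i(x_i)-\bar t_i)\leqslant d,\qquad\sum_i\big(g_i(x_i)-G_i(\bar t_i)\big)=v.$$

From the final list, choose the entry with the least $d$ subject to $v\leqslant b-\sum_iG_i(\bar t_i)$. The entry with $d=0$ qualifies, so the output exists and is feasible.

By (4.3), a list at level $j$ has at most $2^{j/2}\varepsilon^{-1}\log^{O(1)}(N/\varepsilon)$ entries. Once the sums have been sorted and stored in a search tree, each minimum required by Algorithm 4.1 takes logarithmic time. One pair at level $j$ therefore costs $2^j\varepsilon^{-2}\log^{O(1)}(N/\varepsilon)$ operations. There are $2^{J-j}$ such pairs, which gives the stated bound.

(2) *A reference selection.* Start with $d^0$ from (5.1), extended by zeros. Given a selection $d^{j-1}$, add its coordinates in the pairs of level $j$ to obtain $\tilde d^j$. We say that a *failure* occurs at level $j$ if some coordinate of $\tilde d^j$ exceeds $D_j$ in absolute value. If there is no failure, let $d^j$ be obtained from $\tilde d^j$ by Theorem 4.1, using a rule that does not depend on later matchings.

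At each level the total consumption does not increase, and the sum of the coordinates increases by an amount in $[0,3\delta_1]$. This sum stays in $[-2,1]$, so Theorem 4.1 is applicable. If no failure occurs, the final list has a feasible entry with error at most $3\delta_0+3J\delta_1<\varepsilon$.

(3) *The probability of failure.* Fix $k\in\{1,\dots,J\}$ and put

$$\lambda_0=\frac{2^{-k/2}}{40J^2},\qquad\lambda_j=\lambda_0(1+1/J)^{-j}\geqslant\lambda_0/3.$$

Let $u_j$ be the average of $\cosh(\lambda_jd^j_\nu)-1$ over $\nu$, and let $\tilde u_j$ be the average of $\cosh(\lambda_{j-1}\tilde d^j_\nu)-1$. We have $|d^0_\nu|\leqslant1$, and $\cosh z-1\leqslant z^2$ for $|z|\leqslant1$. Together with (4.5), this gives

$$u_0\leqslant\lambda_0^2,\qquad u_j\leqslant\tilde u_j+\lambda_0^2. \tag{5.2}$$

Condition on the first $j-1$ levels. Write $z_\nu=\lambda_{j-1}d^{j-1}_\nu$, $\nu=1,\dots,n$, where $n\geqslant2$. Put $C_\nu=\cosh z_\nu-1$ and $u=u_{j-1}$. Then

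$$\cosh(z_\nu+z_{\nu'})-1=C_\nu+C_{\nu'}+C_\nu C_{\nu'}+\sinh z_\nu\sinh z_{\nu'}.$$

For a uniformly random pair of distinct indices and any real numbers $a_\nu$, the expectation of $a_\nu a_{\nu'}$ is at most $2(n^{-1}\sum_\nu a_\nu)^2$. Also, $|\sinh z-z|\leqslant\cosh z-1$, so

$$\Big|n^{-1}\sum_\nu\sinh z_\nu\Big|\leqslant u+4\lambda_0/n\leqslant u+2\lambda_0.$$

The conditional expectation of $\tilde u_j$ is therefore at most

$$2u+2u^2+2(u+2\lambda_0)^2\leqslant2u+6u^2+16\lambda_0^2. \tag{5.3}$$

Put $\zeta_0=\lambda_0^2$. For $j\geqslant1$, put $\zeta_j=\tilde u_j+\lambda_0^2$ if there is no failure before level $j$ and $\zeta_0,\dots,\zeta_{j-1}\leqslant1/J$. Otherwise put $\zeta_j=0$. By (5.2) and (5.3),

$$\mathbb E\zeta_j\leqslant2(1+3/J)\,\mathbb E\zeta_{j-1}+17\lambda_0^2.$$

Induction applied to $\mathbb E\zeta_j+17\lambda_0^2$ gives

$$\mathbb E\zeta_j\leqslant18\lambda_0^2\,2^j(1+3/J)^j<\frac1{4J^4},\qquad j\leqslant k.$$

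By Markov's inequality, the probability that $\zeta_j>1/J$ for some $j\leqslant k$ is at most $1/(4J^2)$.

Suppose that this event does not occur and that there is no failure before level $k$. Then $\tilde u_k\leqslant1$, so $\cosh(\lambda_{k-1}\tilde d^k_\nu)\leqslant2^J$ for all $\nu$. Hence

$$|\tilde d^k_\nu|\leqslant\frac{3(J+1)\ln2}{\lambda_0}<D_k.$$

Thus the first failure occurs at level $k$ with probability at most $1/(4J^2)$. Summation over $k$ completes the proof. □

REMARK 5.1. Repeating the merging and taking the best output reduces the probability of error geometrically. No further subproblems are needed.

COROLLARY 5.1. *Suppose that the blocks are finite and explicitly listed, with $n$ points in total. Then an $\varepsilon$-solution can be found with probability at least $3/4$ in $(n+N\varepsilon^{-2})\log^{O(1)}(n/\varepsilon)$ operations.*

*Proof.* The subproblems of Proposition 2.1 are solved by scanning the blocks. All later subproblems use the same $y$. After each block has been sorted and stored in a search tree, they take logarithmic time. □

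This is the multiple-choice knapsack problem. For the 0–1 knapsack problem with $N$ items, we obtain an error of $\varepsilon$ times the largest single profit in about $N\varepsilon^{-2}$ operations. The bounds of [6, 15] give about $N^2\varepsilon^{-2}$ for this accuracy.

## 6. Sharp Augmented Lagrangian for an Equality Constraint

Consider now the constraint $g(x):=\sum_ig_i(x_i)-b=0$. Assume that the $g_i$ are continuous with values in $[0,R]$, where $R>0$, and that $0\leqslant b\leqslant NR$. Condition (2.2) is not required. The sharp Lagrangian and its dual function are

$$l^e(x,(y,r))=f(x)+yg(x)+r|g(x)|,\qquad q^e(y,r)=\min_xl^e(x,(y,r)).$$

PROPOSITION 6.1. *For any $y\in\mathbb R$ and $r>0$, a point $x$ with*

$$l^e(x,(y,r))\leqslant q^e(y,r)+2\varepsilon rR$$

*can be found within the bounds of Theorem 5.1, or with probability at least $3/4$ within those of Theorem 5.2. The subproblems refer to the blocks $X_i\times[0,R]$ with the data*

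$$\hat f_i(x,z)=f_i(x)+yg_i(x)+r|g_i(x)-z|+rz,\qquad\hat g_i(x,z)=-z.$$

*Proof.* Consider the problem of minimizing $\sum_i\hat f_i$ subject to $\sum_iz_i\geqslant b$. At its feasible points, the triangle inequality gives

$$\sum_i\hat f_i(x_i,z_i)-(y+r)b\geqslant l^e(x,(y,r)).$$

For each $x$, equality is attained by moving the numbers $g_i(x_i)$ within $[0,R]$, all in the same direction, until their sum is $b$. The optimal value is therefore $q^e(y,r)+(y+r)b$. Since $\hat f_i$ is $2r$-Lipschitz in $z$, condition (2.2) holds with $\Delta=2rR$. □

## 7. Lower Bounds and Comparison of the Two Types of Lagrange Functions

In this section a *method* has access to the blocks only through subproblems, which it chooses adaptively. It composes its output from the returned points, and it must work however ties in the subproblems are resolved. All examples have $0\leqslant f_i\leqslant1$ and $\Delta=1$. We identify a point of a block with the pair $(f_i,g_i)$.

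The first example uses the idea of hidden complementary points, familiar from communication lower bounds for allocation problems [16].

THEOREM 7.1. *Suppose that each subproblem minimizes $h(f_i,g_i)$ over one block, where $h:\mathbb R^2\to\mathbb R\cup\{+\infty\}$ is any quasiconvex function. If a randomized method solves at most $L$ subproblems in total and finds an $\varepsilon$-solution of every problem with probability at least $1/2$, then*

$$L\geqslant\frac{N-1}{28\varepsilon}.$$

*Proof.* Put $n=\lfloor1/(7\varepsilon)\rfloor\geqslant1/(14\varepsilon)$ and $t_k=2/3+k/(6n)$, $k=1,\dots,2n$. All points have the form $(t,-t)$. In blocks $1,\dots,N-1$ we allow $t=0$ and $t=t_k$ with $k$ even. In block $N$ we allow $t=1-t_k$ with $k$ odd. Let $b=-1$, so that feasibility means $f\geqslant1$.

If none of the first $N-1$ blocks takes a nonzero point, then $f<1/3$. If exactly one does, $f-1$ is an odd multiple of $1/(6n)$. If several do, $f>4/3$. So every feasible point has $f\geqslant1+1/(6n)>1+\varepsilon$.

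Now choose $i<N$ and an odd $k$ uniformly at random, and add the point $(t_k,-t_k)$ to block $i$. Then $M=1$, and every $\varepsilon$-solution contains the new point. Let ties be resolved in favour of the old points.

For a given subproblem, at most one choice of $(i,k)$ changes the answer. Indeed, between any two possible new points of a block lies an old point. By quasiconvexity, the two cannot both be strictly better than that old point.

Fix the random choices of the method and compare with its run on the original problem. The new point is returned for at most $L$ of the $(N-1)n$ choices of $(i,k)$. Hence $L\geqslant(N-1)n/2$. □

Thus Theorem 5.1 is optimal up to the factor $\log^2(N/\varepsilon)$. We do not know whether this factor can be removed, or whether the factor $\varepsilon^{-2}$ in Theorem 5.2 can be reduced.

REMARK 7.1. The restriction to one constraint is essential. Add the constraint $-\sum_ig_i\leqslant1$ to the example above. Then every feasible point contains the new point, and $n$ can be arbitrarily large. So with two inequality constraints, no bounded number of quasiconvex subproblems guarantees even feasibility.

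It was observed in [11, Section 3] that augmented Lagrangians have the additive form $f+\chi(g)$. Such functions, with $\chi$ continuous, cannot replace the convolution (2.3).

THEOREM 7.2. *Suppose that each subproblem minimizes $f_i+\chi(g_i)$ over one block, where $\chi:\mathbb R\to\mathbb R$ is any continuous function. For every $L$ and every deterministic method that solves at most $L$ subproblems, there is a problem with two finite blocks on which the method fails to return a feasible point with error less than $1/2$.*

*Proof.* Let $b=0$. Initially the first block contains $(1,0)$ and the second contains $(1,-1)$. Put $[p_0,q_0]=[0,1]$ and $\varphi_k=(1-2^{-k})/4$.

Let $\chi$ be the function in the $k$th subproblem. Choose $[p_k,q_k]\subset[p_{k-1},q_{k-1}]$ with $p_k<q_k$, on which both $\chi(z)$ and $\chi(-z)$ vary by less than $\varphi_{k+1}-\varphi_k$. Add $(\varphi_k,q_k)$ to the first block and $(\varphi_k,-p_k)$ to the second. Answer with a minimizer among the points now present.

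When the method stops, choose $c$ in the last interval. Add $(1/4,c)$ to the first block and $(1/4,-c)$ to the second. For the $k$th subproblem, each point added after step $k$ is strictly worse than the point added to the same block at step $k$. So all the answers are correct for the final problem.

This problem has $M\leqslant1/2$. Two returned points with objective values less than $1$ have total consumption of the form $q_k-p_l$, which is positive. Hence every feasible output has $f\geqslant1$. □

Finally, we show that the multiplier in (2.3) cannot be omitted. The following bound applies to methods that only evaluate the perturbation functions of the blocks.

THEOREM 7.3. *Suppose that each subproblem either minimizes $g_i$ subject to $f_i\leqslant t$, or minimizes $f_i$ subject to $g_i\leqslant1-t$, for some $t\in\mathbb R$. A deterministic method that always finds an $\varepsilon$-solution must solve at least $N^2/(30\varepsilon)$ subproblems in total on some problem.*

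*Proof.* Let each block be the segment $\{(t,1-t):0\leqslant t\leqslant1\}$, and let $b=N/2$. Every feasible point has $f\geqslant N/2$. Suppose that the method solves $L$ subproblems, and put $\sigma=1/(2L/N+1)$.

There are $k=\lfloor N/2\rfloor$ blocks that receive at most $2L/N$ subproblems each. For each of them, choose an interval $(a,a+\sigma)\subset[0,1]$ containing none of the values $t$ used for that block. Add the point $(a+\sigma/3,\,1-a-2\sigma/3)$ to the block. No answer changes.

The $k$ new points consume at most $N/2$ in total, and the other blocks can consume exactly the rest of $b$. So the modified problem has $M\leqslant N/2-k\sigma/3$. Its output is unchanged, and therefore $k\sigma\leqslant3\varepsilon$. Since $k\geqslant N/3$ and $\varepsilon\leqslant1/10$,

$$L\geqslant\frac N2\Big(\frac k{3\varepsilon}-1\Big)\geqslant\frac{N^2}{30\varepsilon}.\qquad\square$$
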